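\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\lneg}[1]{\overline{#1}}
\newcommand{\true}{\mathit{True}}
\newcommand{\false}{\mathit{False}}
\newcommand{\PHP}{\mathrm{PHP}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\negv}{neg}
\DeclareMathOperator{\holes}{holes}
\DeclareMathOperator{\pred}{pred}

\title{An exponential separation of regular resolution from tautology-free set-of-support and linear resolution}
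\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear resolution requires each inference to use the conclusion of the previous one. The set-of-support strategy requires each derived clause to descend from a designated set of initial clauses. We prove that, when tautological clauses are disallowed, both refinements can need exponentially larger proofs than regular resolution. There are bounded-width formulas with $m$ clauses that have ordered, and hence regular, refutations of size $O(m)$ but require size $2^{\Omega(\sqrt m)}$ in linear resolution. A similar bound of $2^{\Omega(m^{1/4})}$ holds for a prescribed set of support whose complement is satisfiable. For wider formulas, exponential separations persist when every clause of the proof may contain up to $m^\delta$ complementary pairs of literals, for some constant $\delta>0$. We do not treat unrestricted use of tautologies. As corollaries, tautology-free linear resolution is not closed under restrictions, and allowing one more complementary pair per clause can shorten proofs exponentially.
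\end{abstract}

\noindent
{\small Keywords: \emph{resolution, linear resolution, set of support, regular resolution, proof complexity}}

\section{Introduction}

Refinements of resolution make proof search easier by limiting the inferences that may be tried. A basic problem is to determine what such a limitation costs in proof size. We study this problem for two of the oldest refinements: the set-of-support strategy of Wos, Robinson, and Carson~\cite{WRC65}, and the linear resolution of Loveland~\cite{Lov70} and Luckham~\cite{Luc70}. Both express the idea of reasoning backwards from a goal.

\begin{definition}\label{def:support}
Let $\Pi$ be a resolution derivation from a formula~$\Gamma$, and let $S\subseteq\Gamma$. A line of $\Pi$ is \emph{supported} if it is derived by an inference or is an initial clause from~$S$. We say $\Pi$ has \emph{support}~$S$ if every inference has a supported premise. We say $\Pi$ is \emph{linear} if every inference after the first has the conclusion of the previous inference as a premise.
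\end{definition}

A linear derivation has a support consisting of one clause, namely either premise of its first inference. In theorem proving, $\Gamma\setminus S$ is usually a satisfiable set of axioms and $S$ is the negated goal. If such a formula $\Gamma$ is unsatisfiable, then it has a refutation with support~$S$.

Tree-like, ordered, regular, negative, and semantic resolution are all known to be exponentially separated from resolution; see~\cite{AJPU07,BP07}. For linear resolution, the published results are evidence of strength:
\begin{itemize}[itemsep=0pt]
\item Linear resolution simulates resolution once suitable tautological clauses are added to the formula~\cite{BP07}.
\item Regular resolution does not simulate linear resolution~\cite{BJ16}.
\end{itemize}
The first of these is an effective simulation in the sense of Pitassi and Santhanam~\cite{PS10}, and Buss and Yolcu~\cite{BY24} proved a counterpart for regular resolution. In the regular case the change of formula is known to be necessary. Whether it is necessary in the linear case was left open in~\cite{BP07}; see also the discussion by Nordstr\"om~\cite{Nor13}. We know of no published superpolynomial separation of resolution from either refinement in Definition~\ref{def:support}. Lower bounds for semantic resolution do not give one: resolution guided by a model of $\Gamma\setminus S$ has support~$S$, but is more restrictive.

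We prove exponential separations for the tautology-free versions of both refinements (Theorems~\ref{thm:linear} and~\ref{thm:sos}). The short refutations are ordered and have bounded width. The first lower bound holds for every choice of a small support, so it covers linear resolution with any starting clause. The second holds in the classical setting of a satisfiable set of axioms and a prescribed goal.

\begin{remark}\label{rem:tautologies}
The treatment of tautologies matters here. Call the number of variables that occur with both signs in a clause its \emph{overlap}. If the resolution rule forbids the resolved variable to occur elsewhere in the premises, as in~\cite[Definition~2.1]{BY24}, then every clause that contributes to a refutation has overlap~$0$. We work with the more liberal rule that has no such condition, and we prove the lower bounds for refutations whose clauses have overlap at most~$t$. The formulas have size polynomial in~$t$, so $t$ may be as large as a small fixed power of the formula size. We make no claim about refutations of unbounded overlap. In fact, Corollary~\ref{cor:hierarchy} shows that raising the allowed overlap by one can shorten proofs exponentially.
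\end{remark}

The separations rest on one formula, which is unsatisfiable for a pigeonhole reason that resolution cannot exploit efficiently. It has a short forward derivation of an output variable, proceeding through a series of levels. As in~\cite{BY24}, each level has its own variables, which makes the derivation regular. A backward derivation has to keep its pending subgoals in a single clause. Unless that clause has large overlap, it has room for only a small fraction of the subgoals at each level. The resulting recomputation doubles the work from one level to the next.

\section{Preliminaries}

Let $[n]\coloneqq\{1,\dots,n\}$. Clauses are sets of literals, formulas are sets of clauses, and $\bot$ is the empty clause. The \emph{width} of a clause is its number of literals. For a clause~$C$ and a set~$X$ of variables, $C[X]$ is the set of literals of~$C$ whose variables lie in~$X$, and
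\[
  \negv_X(C)\coloneqq\{x\in X : \lneg{x}\in C\}.
\]

\begin{definition}
If $x\in A$ and $\lneg x\in B$, then the \emph{resolvent} of $A$ and~$B$ on the \emph{pivot}~$x$ is $(A\setminus\{x\})\cup(B\setminus\{\lneg x\})$. A \emph{derivation} from~$\Gamma$ is a sequence of clauses, called \emph{lines}. Each line is designated either as \emph{initial}, in which case it belongs to~$\Gamma$, or as \emph{derived}, in which case it is the resolvent of two specified earlier lines. Repetitions are allowed. A \emph{refutation} is a derivation ending in~$\bot$. The \emph{size} of a derivation is its number of lines, and its width and overlap are the maxima over its lines.
\end{definition}

A derivation is \emph{tautology-free} if it has overlap~$0$. A tautology-free derivation is \emph{regular} if no pivot is repeated along any path from premises to conclusions. It is \emph{ordered} if the pivots strictly increase along every such path, with respect to one fixed order of the variables.

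We use three known facts. The first is the closure of resolution under substitutions.

\begin{proposition}\label{prop:subst}
Let $\sigma$ map variables to literals or to~$\true$. Suppose that for every $C\in\Gamma$, the set $\sigma(C)$ contains $\true$, a complementary pair, or a clause of~$\Delta$. If $\Gamma$ has a refutation of size~$s$, then $\Delta$ has a tautology-free refutation of size at most~$s$.
\end{proposition}

To see this, go through the lines~$C$ for which $\sigma(C)$ contains neither $\true$ nor a complementary pair, and derive a subclause of $\sigma(C)$ for each. This adds at most one line each time.

\begin{proposition}[\cite{BW01}]\label{prop:width}
If a formula with $m$ variables and clauses of width at most~$k$ has a tautology-free refutation of size~$s$, then it has one of width $k+O(\sqrt{m\log s})$.
\end{proposition}

The \emph{pyramid} with $n$ sources has vertices $(i,j)$ for $1\le j\le i\le n$. For $i<n$, the predecessors of $(i,j)$ are $(i+1,j)$ and $(i+1,j+1)$. The sink is $(1,1)$. A \emph{pebbling} is a sequence of vertex sets starting with~$\emptyset$. Each step may remove any vertices and may add one vertex, provided that all its predecessors belong to the previous set.

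\begin{proposition}[\cite{Coo74}]\label{prop:pyramid}
Every pebbling that reaches the sink of the pyramid with $n$ sources contains a set of at least $n$ vertices.
\end{proposition}

We also need standard expanders. This is the only nonexplicit part of the construction. For a set-valued map~$E$, we write $E(U)\coloneqq\bigcup_{v\in U}E(v)$.

\begin{lemma}\label{lem:expander}
For all $N\ge M\ge1$ there is a map~$E$ from $[N]$ to nonempty subsets of $[M]$ of size at most~$5$ such that $|E(U)|\ge3|U|$ whenever $|U|\le M^2/(1000N)$.
\end{lemma}
\begin{proof}
Form each $E(v)$ from five independent uniform samples. For $1\le u\le M^2/(1000N)$, the probability that some $u$-element set is mapped into some $3u$-element set is at most
\[
  \binom Nu\binom M{3u}\Bigl(\frac{3u}M\Bigr)^{5u}
  \le\Bigl(\frac{9e^4Nu}{M^2}\Bigr)^u<2^{-u}.
\]
These probabilities sum to less than~$1$.
\end{proof}

\section{Main results}

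Throughout, $n$ is a sufficiently large integer and $t\ge0$ is an arbitrary integer. The constant $\varepsilon\in(0,1]$ and all implicit constants are absolute. None of the formulas we construct contains a tautological clause.

\begin{theorem}\label{thm:linear}
For every $r\ge2$ there is a formula $\Gamma_{n,t,r}$, with $rn^2(t+2)^{O(1)}$ clauses of width $O(t+r)$, such that the following hold.
\begin{itemize}[itemsep=0pt]
\item It has an ordered refutation of size $rn^2(t+2)^{O(1)}$ and width $O(t+r)$.
\item Every refutation of it that has overlap at most~$t$ and a support of fewer than $r$ clauses has size at least $2^{\varepsilon n}$.
\end{itemize}
In particular, every linear refutation of $\Gamma_{n,t,2}$ of overlap at most~$t$ has size at least $2^{\varepsilon n}$.
\end{theorem}

\begin{theorem}\label{thm:sos}
There are a satisfiable formula $T_{n,t}$, with $n^4(t+2)^{O(1)}$ clauses of width $O(t+1)$, and a set $S_n$ of two unit clauses such that the following hold.
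\begin{itemize}[itemsep=0pt]
\item The formula $T_{n,t}\cup S_n$ has an ordered refutation of size $n^4(t+2)^{O(1)}$ and width $O(t+1)$.
\item Every refutation of it that has overlap at most~$t$ and support~$S_n$ has size at least $2^{\varepsilon n}$.
\end{itemize}
\end{theorem}

The separations stated in the abstract are the cases $t=0$ and $t=n$.

\subsection{The building block}

We will trace a path through a refutation, from $\bot$ towards the support, and watch the negative literals. They evolve according to the following process.

\begin{definition}\label{def:walk}
A set~$Q$ of variables \emph{nearly falsifies} a clause~$C$ if $Q$ contains all the variables that occur negatively in~$C$ and at most~$t$ of those that occur positively. A \emph{walk} of length~$k$ on a formula~$H$ is a sequence $\emptyset=Q_0,Q_1,\dots,Q_k$ of sets of variables with the following property. For each $i<k$, the set $Q_{i+1}\setminus Q_i$ is either empty or consists of one variable that occurs positively in a clause of~$H$ nearly falsified by~$Q_i$.
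\end{definition}

A set that nearly falsifies a clause also nearly falsifies its subclauses. When $t=0$ and $Q_i$ is read as the set of true variables, adding a variable is the familiar local search move of flipping a variable in a falsified clause~\cite{Pap91}.

\begin{proposition}\label{prop:block}
There is a formula $H=H_{n,t}$, with $n^2(t+2)^{O(1)}$ clauses of width $O(t+1)$ and with a distinguished \emph{output} variable~$z$, such that:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item The unit clause~$z$ has an ordered derivation from~$H$ of size $n^2(t+2)^{O(1)}$ and width $O(t+1)$, with $z$ last in the order.
\item Every refutation of~$H$ has size at least $2^{\varepsilon n}$.
\item Every walk on~$H$ that reaches a set containing~$z$ has length at least~$2^n$.
\end{enumerate}
\end{proposition}

We first define~$H$. Let $N\coloneqq6000n$, and call the elements of $[N]$ \emph{pigeons}. Lemma~\ref{lem:expander} with $M=n$ gives a bipartite graph with at most $30000n$ edges. Split each right vertex of degree~$d$ into $\lceil d/30000\rceil$ vertices of degree at most $30000$, and call the resulting vertices \emph{holes}. There are at most $2n$ holes. Let $\holes(v)$ be the set of holes adjacent to the pigeon~$v$. Splitting does not shrink neighborhoods, so
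\begin{equation}\label{eq:holes}
  |\holes(U)|\ge3|U|\quad\text{whenever}\quad|U|\le\rho\coloneqq n/(6\cdot10^6).
\end{equation}
Lemma~\ref{lem:expander} with $M=N$ gives sets $\pred(v)$ of pigeons such that
\begin{equation}\label{eq:pred}
  |\pred(U)|\ge3|U|\quad\text{whenever}\quad|U|\le6n.
\end{equation}
Each of the sets $\holes(v)$ and $\pred(v)$ has between one and five elements.

For each \emph{level} $\ell\in[n]$, pigeon~$v$, and hole $j\in\holes(v)$, there is a \emph{block} of variables $x^\ell_{v,j,b}$ with $b\in[t+2]$. There are also variables $z_1,\dots,z_N$, and the output is $z\coloneqq z_N$. For $\beta\colon\holes(v)\to[t+2]$ and $j\in\holes(v)$, define
\[
  P^\ell(v,\beta)\coloneqq\bigvee_{i\in\holes(v)}x^\ell_{v,i,\beta(i)},
  \qquad
  R^\ell(v,j)\coloneqq\bigvee_{b}\lneg{x^\ell_{v,j,b}}\ \lor
  \bigvee_{\substack{u\ne v\\ j\in\holes(u)}}\ \bigvee_{b}x^\ell_{u,j,b}.
\]
Together, the clauses $P^\ell(v,\beta)$ say that some block of~$v$ is entirely true. The clause $R^\ell(v,j)$ is false exactly when the block of~$v$ at~$j$ is entirely true and all other blocks at~$j$ are entirely false. The formula~$H$ consists of the following clauses.
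\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $\lneg{x^\ell_{u,j,a}}\lor\lneg{x^\ell_{v,j,b}}$, for all $\ell,j,a,b$ and all distinct $u,v$ adjacent to~$j$.
\item $P^1(v,\beta)$, for all $v$ and~$\beta$.
\item $P^\ell(v,\beta)\lor\bigvee_{u\in\pred(v)}R^{\ell-1}(u,\gamma(u))$, for all $\ell\ge2$, all $v$ and~$\beta$, and all injective maps~$\gamma$ on $\pred(v)$ with $\gamma(u)\in\holes(u)$.
\item $\lneg{z_{v-1}}\lor z_v\lor R^n(v,j)$, for all $v$ and $j\in\holes(v)$, where $\lneg{z_0}$ is omitted.
\end{enumerate}
Since pigeons and holes have bounded degree, the number and width of the clauses are as claimed.

\begin{proof}[Proof of Proposition~\ref{prop:block}(a)]
Order the variables by increasing level, keeping each block contiguous, and put $z_1,\dots,z_N$ last.

Fix a level~$\ell$ and a nonempty set~$U$ of at most five pigeons. Consider three groups of clauses:
\begin{itemize}[itemsep=0pt]
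\item the clauses (H1) of level~$\ell$ for the holes in $\holes(U)$;
\item the clauses $P^\ell(u,\beta)$ for $u\in U$;
\item the clauses $\bigvee_{u\in U}R^\ell(u,\gamma(u))$ for injective~$\gamma$ with $\gamma(u)\in\holes(u)$.
\end{itemize}
They involve $O(1)$ blocks. Build a decision tree that queries the variables of these blocks in decreasing order, skipping the rest of a block once it has seen both values in it. A block has $O(t+1)$ possible outcomes, so the tree has size $(t+2)^{O(1)}$.

At a leaf, each block is known to be entirely true, known to be entirely false, or has a known true and a known false variable. Suppose that the leaf falsifies no clause in the first two groups. Then every $u\in U$ has an entirely true block at some hole $\gamma(u)$, and all other blocks at that hole are entirely false. Hence $\gamma$ is injective, and the leaf falsifies a clause in the third group. The tree therefore yields an ordered refutation of the three groups, of size $(t+2)^{O(1)}$ and width $O(t+1)$. This refutation depends on the third group, because the first two are jointly satisfiable by~\eqref{eq:holes} and Hall's theorem.

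Now derive all the clauses $P^\ell(v,\beta)$ by induction on~$\ell$. Those of level~$1$ are initial. To derive $P^{\ell+1}(v,\beta)$, take the above refutation for $U=\pred(v)$ and use the clauses (H3) in place of the third group. The extra literals are carried along and form the conclusion. In the same way, with $\ell=n$ and $U=\{v\}$, the clauses (H4) give $\lneg{z_{v-1}}\lor z_v$. Finally, resolve on $z_1,\dots,z_{N-1}$. The pivots increase along every path, and we have used $O(n^2(t+2)^5)$ local refutations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}(b)]
Let $\PHP$ consist of the pigeon clauses $\bigvee_{j\in\holes(v)}p_{v,j}$ and the hole clauses $\lneg{p_{u,j}}\lor\lneg{p_{v,j}}$ for $u\ne v$. Substitute $p_{v,j}$ for every $x^\ell_{v,j,b}$ and $\true$ for every~$z_v$. The image of each clause of~$H$ contains $\true$ or a clause of~$\PHP$. By Proposition~\ref{prop:subst}, it suffices to prove the lower bound for~$\PHP$.

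We recall the argument of Ben-Sasson and Wigderson~\cite{BW01}. Let $\mu(C)$ be the least number of pigeon clauses that, together with all hole clauses, imply~$C$. This measure is at most~$1$ on initial clauses and is subadditive under resolution. By~\eqref{eq:holes} and Hall's theorem, $\mu(\bot)>\rho$. So every refutation has a line~$C$ with $\rho/2<\mu(C)\le\rho$. Let $U$ be a set of pigeons witnessing $\mu(C)$.

At least $2\cdot3|U|-5|U|=|U|$ holes have exactly one neighbor in~$U$. Let $j$ be such a hole, with neighbor~$v$. By minimality, some assignment falsifies~$C$ and satisfies the hole clauses and the pigeon clauses of $U\setminus\{v\}$. Make $p_{v,j}$ true and the other variables of~$j$ false. The new assignment satisfies the hole clauses and the pigeon clauses of~$U$, and so it satisfies~$C$. Thus $C$ contains a variable of~$j$, and its width exceeds $\rho/2$. Since $\PHP$ has $O(n)$ variables and width at most~$5$, Proposition~\ref{prop:width} gives the bound $2^{\Omega(n)}$. This determines~$\varepsilon$.
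\end{proof}

The last part uses a subdivision of time of the kind found in time--space tradeoffs for pebbling, such as those of Lengauer and Tarjan~\cite{LT82}.

\begin{proof}[Proof of Proposition~\ref{prop:block}(c)]
Let $Q_0,\dots,Q_k$ be a walk with $z\in Q_k$. Say that $v$ \emph{occupies} the hole~$j$ at level~$\ell$ and time~$i$ if $Q_i$ nearly falsifies $R^\ell(v,j)$. In that case $Q_i$ contains all $t+2$ variables of the block of~$v$ at~$j$ and at most~$t$ variables of the other blocks at~$j$. So at a given level and time, each hole has at most one occupant. For an interval~$I$ of times, let $O_\ell(I)$ be the set of pigeons that occupy some hole at level~$\ell$ at some time in~$I$.

\medskip\noindent
\textbf{Claim.} \emph{Let $\ell\ge2$ and $u\ne v$. If $u$ and~$v$ occupy the same hole~$j$ at level~$\ell$ at times $i<i'$, respectively, then $\pred(v)\subseteq O_{\ell-1}([i,i'])$.}

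\medskip
Replace $i$ by the last time before~$i'$ at which $j$ has an occupant other than~$v$. Then replace $i'$ by the first time after~$i$ at which $v$ occupies~$j$. Now $j$ is unoccupied strictly between $i$ and~$i'$.

The block of~$v$ at~$j$ has at most $t$ variables in~$Q_i$, hence at most $t+1$ in~$Q_{i+1}$, while all $t+2$ lie in~$Q_{i'}$. So some variable~$x$ of this block lies in $Q_{h+1}\setminus Q_h$ for some~$h$ with $i<h<i'$. By Definition~\ref{def:walk}, $x$ occurs positively in a clause of~$H$ nearly falsified by~$Q_h$. This occurrence cannot belong to a subclause $R^\ell(w,j)$, since $j$ is unoccupied at time~$h$. The only other positive occurrences of~$x$ are in the clauses (H3) for the pigeon~$v$ and level~$\ell$. As $Q_h$ nearly falsifies such a clause, every pigeon in $\pred(v)$ occupies a hole at level $\ell-1$ at time~$h$. This proves the claim.

Call an interval~$I$ \emph{$\ell$-busy} if $|O_\ell(I)|\ge8n$. Suppose that $I$ is $\ell$-busy and $\ell\ge2$. Discard from $O_\ell(I)$ the first occupant, at level~$\ell$ during~$I$, of each hole. At least $6n$ pigeons remain, and the claim applies to each of them within~$I$. Applying~\eqref{eq:pred} to $6n$ of these pigeons gives
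\[
  |O_{\ell-1}(I)|\ge18n.
\]
Let $I_1$ be the shortest $(\ell-1)$-busy initial segment of~$I$. A single time contributes at most $2n$ pigeons, so $|O_{\ell-1}(I_1)|<10n$. Therefore $I\setminus I_1$ is also $(\ell-1)$-busy.

A $1$-busy interval contains at least four times. By induction, an $\ell$-busy interval contains at least $2^{\ell+1}$ times. It remains to check that $[0,k]$ is $n$-busy. The variable~$z_v$ can be added only through a clause (H4) for~$v$. At that time $v$ occupies a hole at level~$n$ and, if $v>1$, the variable $z_{v-1}$ is present. Since $z_N$ was added, downward induction on~$v$ gives $O_n([0,k])=[N]$. Hence $k+1\ge2^{n+1}$.
\end{proof}

\subsection{Small supports}

Our formulas contain copies of~$H$ on disjoint sets of variables. In each lower bound some copies are declared \emph{active} and the others \emph{idle}. We control an idle copy with Proposition~\ref{prop:block}(b), through the following form of the standard disjunction property of resolution.

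\begin{lemma}\label{lem:safe}
Let $H'$ be a copy of~$H$ on the variables~$X$, and let $\Pi$ be a refutation, of any formula, of size less than $2^{\varepsilon n}$. Then some lines of~$\Pi$ can be declared \emph{safe for~$H'$} so that:
\begin{itemize}[itemsep=0pt]
\item The last line is safe, and no initial line~$C$ with $C[X]\in H'$ is safe.
\item If a safe line is derived on a pivot outside~$X$, then both premises are safe.
\item If a safe line is derived on a pivot in~$X$, then some premise is safe.
\end{itemize}
\end{lemma}
\begin{proof}
Declare an initial line~$C$ unsafe if $C[X]\in H'$. Declare a derived line unsafe if its pivot is outside~$X$ and some premise is unsafe, or if its pivot is in~$X$ and both premises are unsafe. All other lines are safe.

We only need to check that the last line is safe. Go through the unsafe lines~$C$ in order, and derive from~$H'$ a subclause of $C[X]$ for each. For a derived line, either the clause already obtained for a premise suffices, or we resolve the clauses obtained for the two premises. This adds at most one line for each line of~$\Pi$. If the last line were unsafe, the result would contradict Proposition~\ref{prop:block}(b).
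\end{proof}

We control an active copy with Proposition~\ref{prop:block}(c). The next lemma is the only place in this section where the bound on overlap is used.

\begin{lemma}\label{lem:step}
Let $H'$ be a copy of~$H$ on the variables~$X$. Let $C$ be the resolvent of $A\ni x$ and $B\ni\lneg x$ on $x\in X$. Suppose that $A[X]\in H'$ and that $C$ has overlap at most~$t$. Then any walk on~$H'$ that ends with $\negv_X(C)$ can be extended by $\negv_X(B)$.
\end{lemma}
\begin{proof}
Let $Q\coloneqq\negv_X(C)$. We have $\negv_X(B)\subseteq Q\cup\{x\}$, so we may assume $x\notin Q$. Since $A\setminus\{x\}\subseteq C$, every variable occurring negatively in $A[X]$ lies in~$Q$. For the same reason, every variable of~$Q$ occurring positively in $A[X]$ occurs with both signs in~$C$. There are at most $t$ such variables. Thus $Q$ nearly falsifies $A[X]$, which contains~$x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
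Take disjoint copies $H^1,\dots,H^r$ of~$H$, with outputs $z^1,\dots,z^r$, and let
\[
  \Gamma_{n,t,r}\coloneqq H^1\cup\dots\cup H^r\cup\{L\},
  \qquad L\coloneqq\lneg{z^1}\lor\dots\lor\lneg{z^r}.
\]
For the ordered refutation, derive each output by Proposition~\ref{prop:block}(a), and resolve the outputs against~$L$ in turn.

Suppose that $\Pi$ is a refutation of size less than $2^{\varepsilon n}$ and overlap at most~$t$, with a support~$S$ of fewer than $r$ clauses. Choose a copy that has no clause in~$S$ and call it active. Let $X$ be its set of variables. The other copies are idle. We construct a sequence $\bot=C_0,C_1,\dots$ of supported lines, starting with the last line, in which each line is a premise of the one before. We maintain two conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $C_i$ is safe for every idle copy.
\item $\negv_X(C_0),\dots,\negv_X(C_i)$ is a walk on the active copy.
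\end{enumerate}
Every path in~$\Pi$ has length less than~$2^n$. So by Proposition~\ref{prop:block}(c), a line satisfying~(ii) is not~$L$. A line satisfying~(i) is not an initial line from an idle copy. Thus
\begin{equation}\label{eq:initial}
  \text{an initial line satisfying (i) and (ii) belongs to the active copy.}
\end{equation}
In particular such a line is not in~$S$. The supported line~$C_i$ must therefore be derived, say from $A\ni x$ and $B\ni\lneg x$ on the pivot~$x$.

\begin{description}
\item[Case 1:] \emph{$x$ belongs to an idle copy.} Let $C_{i+1}$ be a premise that is safe for this copy. It is also safe for the other idle copies, and $\negv_X(C_{i+1})\subseteq\negv_X(C_i)$. So (i) and~(ii) hold. Since $C_{i+1}$ contains a variable outside~$X$, it is derived by~\eqref{eq:initial}, and hence supported.

\item[Case 2:] \emph{$x\in X$.} Both premises satisfy~(i). The premise~$A$ also satisfies~(ii), because $\negv_X(A)\subseteq\negv_X(C_i)$. If $A$ is derived, let $C_{i+1}\coloneqq A$. Otherwise $A$ belongs to the active copy by~\eqref{eq:initial}, so it is not supported. Then $B$ is supported, and Lemma~\ref{lem:step} allows us to take $C_{i+1}\coloneqq B$.
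\end{description}
The sequence can thus be continued forever, which is impossible in a finite derivation.
\end{proof}

\subsection{Supports with a satisfiable complement}

The supports in Theorem~\ref{thm:linear} have unsatisfiable complements, since each copy of~$H$ is unsatisfiable. To obtain a satisfiable complement, we attach copies of~$H$ to the rules of a pebbling formula similar to those of~\cite{BW01}. The active copies will then prevent the path from changing the values of certain selector variables.

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Take the pyramid with $n$ sources, and let $\tau$ be its sink. For each vertex~$v$ there are variables $y_{v,0},y_{v,1}$ and a \emph{selector}~$s_v$. We write $(s_v\ne0)$ for the literal~$s_v$ and $(s_v\ne1)$ for~$\lneg{s_v}$. A \emph{rule} with \emph{head} $y_{v,b}$ is a clause
\[
  y_{v,b}\quad\text{if $v$ is a source,}
  \qquad\text{or}\qquad
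  \lneg{y_{u,a}}\lor\lneg{y_{w,c}}\lor y_{v,b}\quad\text{if $v$ has predecessors $u,w$,}
\]
where $a,b,c\in\{0,1\}$. Each rule~$D$ receives its own copy $H_D$ of~$H$, with variables $X_D$ and output~$z_D$. For every rule~$D$ with head $y_{v,b}$, the formula $T_{n,t}$ contains the clauses
\[
  F\lor D\quad(F\in H_D)
  \qquad\text{and}\qquad
  L_D\coloneqq\lneg{z_D}\lor(s_v\ne b).
\]
It is satisfied by making all $y$-variables true and all outputs false. Let $S_n\coloneqq\{\lneg{y_{\tau,0}},\lneg{y_{\tau,1}}\}$.

For the upper bound, order the sets $X_D$ first, then the selectors, and then the pairs $y_{v,0},y_{v,1}$ in a topological order of the pyramid. Proposition~\ref{prop:block}(a) gives $z_D\lor D$, and resolving with $L_D$ gives $D\lor(s_v\ne b)$. Write $Y_v\coloneqq y_{v,0}\lor y_{v,1}$. Resolving on the selectors gives $Y_v$ for each source, and all four clauses $\lneg{y_{u,a}}\lor\lneg{y_{w,c}}\lor Y_v$ for each other vertex. If $u$ precedes~$w$ in the order, then $Y_v$ follows from these four clauses, $Y_u$, and~$Y_w$ by resolving on $y_{u,0},y_{u,1},y_{w,0},y_{w,1}$ in this order. Finally, resolve $Y_\tau$ against~$S_n$. This refutation is ordered. There are $O(n^2)$ rules, so its size and width are as claimed.

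For the lower bound, suppose that $\Pi$ is a refutation of size less than $2^{\varepsilon n}$, with overlap at most~$t$ and support~$S_n$. Fix a map~$\sigma$ from the vertices to $\{0,1\}$, viewed as an assignment to the selectors. A rule with head $y_{v,b}$ is active if $b=\sigma(v)$, and idle otherwise. We again construct a path $\bot=C_0,C_1,\dots$ of supported lines, now maintaining four conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $C_i$ is safe for $H_D$ whenever $D$ is idle.
\item $\negv_{X_D}(C_0),\dots,\negv_{X_D}(C_i)$ is a walk on $H_D$ whenever $D$ is active.
\item Every selector literal in~$C_i$ is false under~$\sigma$.
\item Every negative $y$-literal in~$C_i$ has the form $\lneg{y_{v,\sigma(v)}}$, and the sets $V_h\coloneqq\{v:\lneg{y_{v,\sigma(v)}}\in C_h\}$ for $h=0,\dots,i$ form a pebbling.
\end{enumerate}
A line satisfying these conditions is not a clause~$L_D$. For active~$D$ this follows from~(ii) and Proposition~\ref{prop:block}(c), and for idle~$D$ it follows from~(iii). Together with~(i), this shows that an initial line satisfying the conditions either lies in~$S_n$ or has the form $F\lor D$ with $D$ active and $F\in H_D$.

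Suppose that $C_i$ is derived from $A\ni x$ and $B\ni\lneg x$ on the pivot~$x$.
\begin{description}
\item[Case 1:] \emph{$x$ is a selector or belongs to an idle copy.} Let $C_{i+1}$ be the premise whose pivot literal is false under~$\sigma$, or a premise that is safe for the copy, respectively. All four conditions are preserved. None of the initial lines just described contains the variable~$x$, so $C_{i+1}$ is derived.

\item[Case 2:] \emph{$x$ is a $y$-variable or belongs to an active copy.} The premise~$A$ satisfies all four conditions. If it is derived, let $C_{i+1}\coloneqq A$. Otherwise, since it has a positive literal, $A=F\lor D$ with $D$ active and $F\in H_D$. Then $B$ is supported, and we let $C_{i+1}\coloneqq B$.

If $x\in X_D$, then Lemma~\ref{lem:step} gives~(ii), and the other conditions are immediate. Otherwise $x$ is the head of~$D$, so $x=y_{v,\sigma(v)}$ for some~$v$. The negative literals of~$D$ belong to~$C_i$, so all predecessors of~$v$ lie in~$V_i$. Since $V_{i+1}\subseteq V_i\cup\{v\}$, condition~(iv) holds. The other conditions are again immediate.
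\end{description}

The path ends at a supported initial line, which is a clause of~$S_n$. So the pebbling reaches the sink. By Proposition~\ref{prop:pyramid}, some line of~$\Pi$ has at least $n$ negative $y$-literals, all of the form $\lneg{y_{v,\sigma(v)}}$. This holds for every~$\sigma$, but a fixed line has this property for at most a $2^{-n}$ fraction of the maps~$\sigma$. Hence $\Pi$ has at least $2^n$ lines, a contradiction.
\end{proof}

\section{Corollaries}

The corollaries use a transformation that lets a linear derivation return to any earlier clause. It is a variant of the effective simulations in~\cite{BP07,BJ16}, adapted to keep track of overlap.

Let $\Gamma$ be a formula with no empty or tautological clause, and let $a_1,\dots,a_k$ be new variables, where $k\ge1$. Write $C^+\coloneqq C\lor a_1\lor\dots\lor a_k$ and $K\coloneqq\lneg{a_1}\lor\dots\lor\lneg{a_k}$. Define
\[
  f_k(\Gamma)\coloneqq\{D^+:D\in\Gamma\}\cup\{\lneg{a_1},\dots,\lneg{a_k}\}
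  \cup\{p\lor K:p\text{ a literal over }\var(\Gamma)\}.
\]

\begin{proposition}\label{prop:restart}
Suppose that $\Gamma$ has $m$ variables and a tautology-free refutation of size~$s$. For every $D\in\Gamma$, the formula $f_k(\Gamma)$ has a linear refutation of size $O((m+k)s)$ and overlap at most $k-1$ whose first inference uses~$D^+$.
\end{proposition}
\begin{proof}
We may assume that $\bot$ occurs only as the last line of the given refutation. Start at~$D^+$ and simulate the inferences in order. Suppose that the current clause is $C^+$ with $C\ne\bot$, and that the next inference derives $C'$ from $A$ and~$B$. The clauses $A^+$ and~$B^+$ are initial or have already been derived.

Resolve $C^+$ with the unit clauses to obtain~$C$. Resolve each literal~$p$ of~$C$ against $\lneg p\lor K$ to obtain~$K$. Next resolve with~$A^+$ on $a_1,\dots,a_k$ in turn. The clauses along the way have overlap at most $k-1$, and the last one is $A$ if $k=1$ and $A^+$ otherwise. Resolving it with~$B^+$ gives~$(C')^+$. Once $\bot^+$ is reached, the unit clauses finish the refutation.
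\end{proof}

\subsection{Closure under restrictions}

A proof system is \emph{closed under restrictions} if fixing the values of some variables increases the size of the smallest refutation at most polynomially. Regular resolution has this property, although it is not closed under substitutions~\cite[Corollary~4.2]{BY24}. For linear resolution, fixing a single variable can have an exponential effect.

\begin{corollary}\label{cor:restrictions}
Tautology-free linear resolution is not closed under restrictions. Moreover, it and regular resolution are exponentially separated in both directions.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:restart}, $f_1(\Gamma_{n,0,2})$ has a tautology-free linear refutation of polynomial size. Setting $a_1$ to $\false$ leaves $\Gamma_{n,0,2}$, which requires size $2^{\varepsilon n}$.

Theorem~\ref{thm:linear} gives one direction of the second statement. That regular resolution does not simulate linear resolution is due to Buss and Johannsen~\cite{BJ16}; we check it under our conventions. Let $\Delta$ range over formulas with polynomial-size resolution refutations that require exponential size in regular resolution~\cite{AJPU07}. Then $f_1(\Delta)$ has a tautology-free linear refutation of polynomial size. It remains hard for regular resolution, since it restricts to~$\Delta$.
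\end{proof}

\subsection{The cost of deleting tautologies}

By Proposition~\ref{prop:subst}, forbidding tautologies never increases the size of the smallest unrestricted refutation. This fails for both of our refinements, and it fails at every fixed bound on overlap.

\begin{corollary}\label{cor:hierarchy}
For every fixed $t\ge0$ there are formulas of size polynomial in~$n$, with no tautological clauses, that have polynomial-size linear refutations of overlap at most $t+1$ but require size $2^{\varepsilon n}$ for linear refutations of overlap at most~$t$. The same holds for refutations with a prescribed support whose complement is satisfiable.
\end{corollary}
\begin{proof}
Let $k\coloneqq t+2$. Suppose that $\Pi$ is a refutation of $f_k(\Gamma)$ of overlap at most~$t$, with a support~$S$ containing none of the unit clauses~$\lneg{a_i}$. We first show that $\Gamma$ has a refutation~$\Pi'$ that is no larger, has overlap at most~$t$, and has support $\{D\in\Gamma:D^+\in S\}$.

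Call a line \emph{good} if it does not contain~$K$ as a subclause. For each initial line $C=D^+$ of~$\Pi$, put the initial line $C'\coloneqq D$ into~$\Pi'$. For each good supported line~$C$, we will find a supported line $C'\subseteq C[\var(\Gamma)]$ of~$\Pi'$. A good supported initial line has the form $D^+\in S$ and has already been handled. So let $C$ be a good line derived from $A\ni x$ and $B\ni\lneg x$.

\begin{description}
\item[Case 1:] \emph{$x\in\var(\Gamma)$.} Both premises are good, so each is either derived or an initial line of the form~$D^+$. Thus $A'$ and~$B'$ are defined, and at least one is supported. If both contain their pivot literals, let $C'$ be their resolvent. Otherwise one of them lacks its pivot literal. That line comes from a derived premise, so it is supported, and it serves as~$C'$.

\item[Case 2:] \emph{$x=a_i$.} The premise~$A$ is good, since its negative literals lie in~$C$. If it is supported, let $C'\coloneqq A'$. Otherwise $A$ is an initial line~$D^+$ and $B$ is supported. If $B$ contained~$K$, then $C$ would have overlap at least $k-1>t$. So $B$ is good, and we let $C'\coloneqq B'$.
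\end{description}
The last line of~$\Pi$ is good and supported, so $\Pi'$ contains~$\bot$. Each line of~$\Pi$ contributes at most one new line, which is a subclause of it. This gives the required refutation.

Now consider $f_k(\Gamma_{n,t,2})$. Proposition~\ref{prop:restart} gives the upper bound. In any linear refutation, some premise of the first inference is not a negative unit clause, and this premise forms a support. The above conversion and Theorem~\ref{thm:linear} give the lower bound.

For the second statement, take $f_k(T_{n,t}\cup S_n)$ with support $\{D^+:D\in S_n\}$. The remaining clauses are satisfied by a model of $T_{n,t}$ with all $a_i$ false. Proposition~\ref{prop:restart} with $D\in S_n$ gives the upper bound, and the conversion and Theorem~\ref{thm:sos} give the lower bound.
\end{proof}

All our formulas have unsatisfiable proper subformulas that are hard for resolution, and the proofs depend on this redundancy. We do not know whether it can be avoided.

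\begin{question}
Is tautology-free linear resolution exponentially separated from resolution on minimally unsatisfiable formulas?
\end{question}

\end{document}
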